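\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\braket}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of Convergence to Nash Equilibria in Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider populations of players who repeatedly play a non-atomic congestion game. Krichene, Drigh\`es and Bayen proved that if the population strategies follow an approximate replicator (AREP) rule and have sublinear discounted regret, then they converge to the set of Nash equilibria. Their argument relies on the theory of asymptotic pseudo-trajectories and chain transitive sets. We give a short, self-contained proof of the full theorem. It applies the tangent inequality of the convex potential three times, and concludes by induction. The main observation is that, near the equilibria, the squared potential gap is at most a constant times the variance of the losses. No differential equation, classification of stationary points, or result from stochastic approximation is used.
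\end{abstract}

\section{Introduction}

In a congestion game, players choose among bundles of shared resources, and a resource becomes more costly as its load grows. When the players form a continuum, the Nash equilibria are the minimizers of a convex potential~\cite{beckmann,rosenthal}. It is then natural to ask whether players who adapt their choices to past losses will end up minimizing this potential.

Low regret alone gives an answer on average. In~\cite{blum}, Blum et al.\ show that no-regret play in routing games is at approximate equilibrium on most iterations. In~\cite{kdb}, Krichene, Drigh\`es and Bayen obtain convergence of the whole sequence for the AREP class, whose updates are perturbed Euler steps of the replicator equation; see also~\cite{kdb-icml,kdb-siam}. This is their main result, \cite[Theorem~4]{kdb}. To prove it, they interpolate the iterates and invoke three results of Bena\"im~\cite{benaim}: the interpolation is an asymptotic pseudo-trajectory of the replicator flow, its limit set is internally chain transitive, and a suitable Lyapunov function is constant on such a set. For the last step, they check that the potential takes finitely many values on the stationary points. The regret bound then identifies the limit of the potential.

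Other general tools are available. One can show that the equilibria form an attractor of the flow, and use the principle of Kushner and Clark~\cite{kushner} that iterates which keep returning to a compact part of a basin of attraction converge to the attractor; see also~\cite[Section~6]{benaim}. This leaves the comparison of the iterates with the flow inside the cited theorem. For specific updates, one can instead use relative entropy, as Chok and Vasil do in~\cite{chok} for the unperturbed replicator scheme. Such an analysis depends on the exact update, whereas a general AREP sequence may touch the boundary of the simplex, and its errors need not be summable.

Our proof is direct, and uses several known ideas. The regret estimate (Lemma~\ref{lem:regret}) is the one in~\cite{kdb}, which is close to that of~\cite{blum}; we include its short proof. That the replicator field decreases the potential at a rate given by a variance is classical, see for example~\cite{fischer}. Andrieu et al.\ trap perturbed iterates in sublevel sets of a Lyapunov function in~\cite{andrieu}. Tadi\'c~\cite{tadic} and Qiu et al.~\cite{qiu} study stochastic gradient methods by combining descent over windows of iterations with a \L{}ojasiewicz inequality, which they take as a hypothesis. In~\cite{mei}, Mei et al.\ prove an inequality of this kind for softmax policies, with a constant that depends on the probability of the optimal action.

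What we add are two observations that make the whole argument elementary. First, every distribution close enough to the equilibria is, coordinate by coordinate, at least one half of some equilibrium. The Cauchy--Schwarz inequality turns this into a \L{}ojasiewicz inequality with an explicit constant (Lemma~\ref{lem:variance}), which replaces the study of stationary points. Second, the tangent inequality at the \emph{last} iterate of a window gives a single estimate (Lemma~\ref{lem:window}) that controls the potential both inside the window and at its end. This replaces the flow and the theory of its limit sets.

We set up the model in Sections~\ref{sec:model} and~\ref{sec:learning}. In Section~\ref{sec:estimates}, we prove the three lemmas. In Section~\ref{sec:conv}, we deduce the theorem, and recover the convergence of the REP and Hedge algorithms.

\section{The congestion game model}
\label{sec:model}

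We use the model of~\cite{kdb}, at the level of populations. There is a finite set $\Rcal$ of resources, and there are $K$ populations. Population $k$ has mass $m_k>0$ and a non-empty collection $\Pcal_k$ of bundles, which are subsets of $\Rcal$. We write $m=\sum_k m_k$. The strategy of population $k$ is a probability vector $\mu^k=(\mu^k_p)_{p\in\Pcal_k}$, and the distribution $\mu=(\mu^1,\dots,\mu^K)$ ranges over a product of simplexes $\Delta$. Norms and inner products are Euclidean. Each resource $r$ has a congestion function $c_r$.

\begin{assumption}
\label{ass:congestion}
Each $c_r\colon[0,\infty)\to[0,\infty)$ is Lipschitz and non-decreasing.
\end{assumption}

The load of a resource, the loss of a bundle, and the average loss of a population are
\[
\phi_r(\mu)=\sum_k m_k\sum_{p\in\Pcal_k:\,r\in p}\mu^k_p,
\qquad
\ell^k_p(\mu)=\sum_{r\in p}c_r(\phi_r(\mu)),
\qquad
\bar\ell^k(\mu)=\sum_{p\in\Pcal_k}\mu^k_p\,\ell^k_p(\mu).
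\]
We fix $\rho>0$ such that all bundle losses lie in $[0,\rho]$ on $\Delta$.

\begin{definition}[Nash equilibrium]
The set $\Ncal$ of Nash equilibria consists of those $\mu\in\Delta$ for which $\mu^k_p>0$ implies $\ell^k_p(\mu)=\min_{q\in\Pcal_k}\ell^k_q(\mu)$.
\end{definition}

The Rosenthal potential is $V(\mu)=\sum_r\int_0^{\phi_r(\mu)}c_r(u)\,du$. By Assumption~\ref{ass:congestion}, it is convex and continuously differentiable, with $\partial V/\partial\mu^k_p=m_k\ell^k_p$. It therefore satisfies the tangent inequality
\begin{equation}
\label{eq:tangent}
V(\mu)-V(\nu)\le\braket{\nabla V(\mu)}{\mu-\nu}=\sum_k m_k\braket{\ell^k(\mu)}{\mu^k-\nu^k}
\qquad(\mu,\nu\in\Delta).
\end{equation}
By the first-order optimality condition, $\mu$ minimizes $V$ on $\Delta$ if and only if the right-hand side is non-positive for all $\nu$. This says that each $\mu^k$ is supported on bundles of least loss, that is, $\mu\in\Ncal$. Thus $\Ncal$ is non-empty, and the \emph{potential gap}
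\[
W(\mu)=V(\mu)-\min_\Delta V
\]
is continuous, non-negative, and zero exactly on $\Ncal$. In particular, $W$ has a positive lower bound on any compact subset of $\Delta\setminus\Ncal$.

\section{Online learning and the AREP class}
\label{sec:learning}

Repeated play produces a sequence $(\mu^{(\tau)})_{\tau\in\Nbb}$ in $\Delta$. Iteration $\tau$ is weighted by a discount factor $\gamma_\tau$.

\begin{assumption}
\label{ass:discounts}
We have $\gamma_\tau>0$, $\gamma_\tau\to0$ and $\sum_\tau\gamma_\tau=\infty$.
\end{assumption}

Both assumptions are in force throughout. We write $\Gamma_T=\sum_{\tau=0}^T\gamma_\tau$. For $s\le t$, we call $h_{s,t}=\sum_{\tau=s}^{t-1}\gamma_\tau$ the \emph{length} of the window from $s$ to $t$.

\subsection{Discounted regret}

\begin{definition}[Sublinear discounted regret]
The discounted regret of population $k$ is
\[
R^k(T)=\max_{p\in\Pcal_k}\sum_{\tau=0}^T\gamma_\tau\left(\bar\ell^k(\mu^{(\tau)})-\ell^k_p(\mu^{(\tau)})\right).
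\]
The sequence $(\mu^{(\tau)})$ has sublinear discounted regret if $\limsup_{T\to\infty}R^k(T)/\Gamma_T\le0$ for every $k$.
\end{definition}

\subsection{Approximate replicator updates}

The replicator field $F$ is given by
\[
F^k_p(\mu)=\mu^k_p\,\frac{\bar\ell^k(\mu)-\ell^k_p(\mu)}{\rho}.
\]
It is Lipschitz on $\Delta$, because its coordinates are sums of products of bounded Lipschitz functions.

\begin{definition}[AREP update rule, \cite{kdb}]
The sequence $(\mu^{(\tau)})$ obeys an AREP update rule if
\begin{equation}
\label{eq:arep}
\mu^{(\tau+1)}-\mu^{(\tau)}=\gamma_\tau\left(F(\mu^{(\tau)})+U^{(\tau+1)}\right),
\end{equation}
where the perturbations satisfy, for every $H>0$,
\begin{equation}
\label{eq:noise}
\lim_{s\to\infty}\ \max_{t\ge s:\ h_{s,t}<H}\left\|\sum_{\tau=s}^{t-1}\gamma_\tau U^{(\tau+1)}\right\|=0.
\end{equation}
\end{definition}

In~\cite{kdb}, the perturbations are also required to be bounded, and the discount factors to be decreasing. We need neither condition. We argue along a fixed realization of the sequence; random perturbations are covered by Remark~\ref{rem:random}.

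Taking $H=1$ in~\eqref{eq:noise}, we see that the numbers
\[
e_s=\sup\left\{\left\|\sum_{\tau=i}^{j-1}\gamma_\tau U^{(\tau+1)}\right\|\ :\ s\le i\le j,\ h_{i,j}<1\right\}
\]
are finite, non-increasing in $s$, and tend to $0$.

\section{Three estimates on the potential}
\label{sec:estimates}

We apply~\eqref{eq:tangent} with three choices of $\nu$: a fixed equilibrium, an equilibrium adapted to $\mu$, and an earlier iterate.

\subsection{The regret estimate}

\begin{lemma}
\label{lem:regret}
If $(\mu^{(\tau)})$ has sublinear discounted regret, then $\liminf_{\tau\to\infty}W(\mu^{(\tau)})=0$.
\end{lemma}

\begin{proof}
Fix $\nu\in\Ncal$. Summing~\eqref{eq:tangent} with weights $\gamma_\tau$ gives
\begin{equation}
\label{eq:regret}
\sum_{\tau=0}^T\gamma_\tau W(\mu^{(\tau)})
\le\sum_{k,p}m_k\nu^k_p\sum_{\tau=0}^T\gamma_\tau\left(\bar\ell^k(\mu^{(\tau)})-\ell^k_p(\mu^{(\tau)})\right)
\le\sum_k m_kR^k(T).
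\end{equation}
So the left-hand side is $o(\Gamma_T)$. As $\Gamma_T\to\infty$, this rules out $\liminf W(\mu^{(\tau)})>0$.
\end{proof}

\subsection{The variance estimate}

Let $D(\mu)=-\braket{\nabla V(\mu)}{F(\mu)}$. Since $\sum_p\mu^k_p(\ell^k_p(\mu)-\bar\ell^k(\mu))=0$ for each $k$, we have
\[
D(\mu)=\frac1\rho\sum_{k,p}m_k\,\mu^k_p\left(\ell^k_p(\mu)-\bar\ell^k(\mu)\right)^2\ge0.
\]
This weighted variance vanishes at every vertex of $\Delta$, so in general it cannot control $W$ on all of $\Delta$. It does so when $W$ is small.

\begin{lemma}
\label{lem:variance}
Let $a=1/(m\rho)$. There exists $\delta>0$ such that $D(\mu)\ge aW(\mu)^2$ for all $\mu\in\Delta$ with $W(\mu)<\delta$.
\end{lemma}

\begin{proof}
The set
\[
\Ocal=\bigcup_{\nu\in\Ncal}\left\{\mu\in\Delta:\ 2\mu^k_p>\nu^k_p\text{ whenever }\nu^k_p>0\right\}
\]
is open in $\Delta$ and contains $\Ncal$. Hence there is $\delta>0$ such that $W\ge\delta$ on the compact set $\Delta\setminus\Ocal$.

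If $W(\mu)<\delta$, then $\mu\in\Ocal$, so some $\nu\in\Ncal$ satisfies $0\le\nu^k_p\le2\mu^k_p$ for all $k,p$. Equivalently, $|\mu^k_p-\nu^k_p|\le\mu^k_p$. The coordinates of $\mu^k-\nu^k$ sum to zero, so we may center the losses in~\eqref{eq:tangent}:
\[
W(\mu)
\le\sum_{k,p}m_k(\mu^k_p-\nu^k_p)\left(\ell^k_p(\mu)-\bar\ell^k(\mu)\right)
\le\sum_{k,p}m_k\mu^k_p\left|\ell^k_p(\mu)-\bar\ell^k(\mu)\right|
\le\sqrt{m\rho D(\mu)}.
\]
The last step is the Cauchy--Schwarz inequality for the weights $m_k\mu^k_p$, whose sum is $m$.
\end{proof}

\subsection{The window estimate}

\begin{lemma}
\label{lem:window}
Suppose that $(\mu^{(\tau)})$ obeys an AREP update rule. There exists $C>0$ such that, whenever $s\le t$ and $h=h_{s,t}<1$,
\[
W(\mu^{(t)})+hD(\mu^{(t)})\le W(\mu^{(s)})+C(h^2+e_s).
\]
\end{lemma}

\begin{proof}
Let $B\ge1$ bound $\|F\|$, $\|\nabla V\|$ and the Lipschitz constant of $F$ on $\Delta$. For $s\le\tau\le t$, summing~\eqref{eq:arep} from $\tau$ to $t-1$ gives $\|\mu^{(t)}-\mu^{(\tau)}\|\le Bh+e_s$. Summing it from $s$ to $t-1$ then gives
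\[
\left\|\mu^{(t)}-\mu^{(s)}-hF(\mu^{(t)})\right\|
\le\sum_{\tau=s}^{t-1}\gamma_\tau\left\|F(\mu^{(\tau)})-F(\mu^{(t)})\right\|+e_s
\le hB(Bh+e_s)+e_s
\le2B^2(h^2+e_s).
\]
Therefore, by~\eqref{eq:tangent},
\[
W(\mu^{(t)})-W(\mu^{(s)})\le\braket{\nabla V(\mu^{(t)})}{\mu^{(t)}-\mu^{(s)}}\le-hD(\mu^{(t)})+2B^3(h^2+e_s).\qedhere
\]
\end{proof}

\section{Strong convergence}
\label{sec:conv}

\subsection{Convergence of AREP algorithms}

\begin{theorem}[Krichene, Drigh\`es and Bayen~\cite{kdb}]
\label{thm:conv}
Under Assumptions~\ref{ass:congestion} and~\ref{ass:discounts}, every sequence $(\mu^{(\tau)})$ in $\Delta$ that obeys an AREP update rule and has sublinear discounted regret satisfies $d(\mu^{(\tau)},\Ncal)\to0$, where $d(\mu,\Ncal)=\inf_{\nu\in\Ncal}\|\mu-\nu\|$.
\end{theorem}

\begin{proof}
Write $w_\tau=W(\mu^{(\tau)})$, and let $a,\delta,C$ be as in Lemmas~\ref{lem:variance} and~\ref{lem:window}. Fix $\epsilon\in(0,\delta/2)$, and choose $\eta\in(0,1/2)$ so small that
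\[
5C\eta^2\le a\eta\epsilon^2\le\epsilon.
\]
Call an index $s$ \emph{good} if $w_s\le\epsilon$, $e_s\le\eta^2$, and $\gamma_\tau\le\eta$ for all $\tau\ge s$. The last two conditions hold for all large $s$, so a good index exists by Lemma~\ref{lem:regret}.

Let $s$ be good, and let $t>s$ be the first index with $h_{s,t}\ge\eta$. Then $h_{s,t}<2\eta<1$, and Lemma~\ref{lem:window} gives, for $s\le\tau\le t$,
\begin{equation}
\label{eq:step}
w_\tau+h_{s,\tau}D(\mu^{(\tau)})\le\epsilon+5C\eta^2\le\epsilon+a\eta\epsilon^2\le2\epsilon.
\end{equation}
Since $D\ge0$, we have $w_\tau\le2\epsilon<\delta$ throughout the window. In particular, Lemma~\ref{lem:variance} applies to $\mu^{(t)}$, and~\eqref{eq:step} at $\tau=t$ yields
\[
w_t+a\eta w_t^2\le\epsilon+a\eta\epsilon^2.
\]
Hence $w_t\le\epsilon$. The other two conditions pass from $s$ to any later index, so $t$ is good.

By induction, $w_\tau\le2\epsilon$ for all $\tau\ge s$. As $\epsilon$ is arbitrarily small, $w_\tau\to0$. Finally, for each $\theta>0$, $W$ has a positive lower bound on the compact set $\{\mu\in\Delta:d(\mu,\Ncal)\ge\theta\}$, so the sequence visits this set only finitely often.
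\end{proof}

\begin{rem}
\label{rem:random}
The proof is pathwise. If the perturbations are random and the hypotheses hold almost surely, then so does the conclusion. It even suffices that~\eqref{eq:noise} hold almost surely and that the regret be sublinear in expectation. Indeed, \eqref{eq:regret} and Fatou's lemma then give $\liminf_T\Gamma_T^{-1}\sum_{\tau\le T}\gamma_\tau w_\tau=0$ almost surely. This implies $\liminf w_\tau=0$, which is the only consequence of the regret bound that we used.
\end{rem}

\subsection{Application to the REP and Hedge algorithms}

The two applications in~\cite{kdb} follow from one expansion. Fix a population $k$, omit its index, and let $g^{(\tau)}_p=(\bar\ell(\mu^{(\tau)})-\ell_p(\mu^{(\tau)}))/\rho\in[-1,1]$. With learning rates $\gamma_\tau$, the two updates can be written as
\[
\text{REP:}\quad\mu^{(\tau+1)}_p=\mu^{(\tau)}_p\left(1+\gamma_\tau g^{(\tau)}_p\right),
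\qquad\qquad
\text{Hedge:}\quad\mu^{(\tau+1)}_p=\frac{\mu^{(\tau)}_p\exp(\gamma_\tau g^{(\tau)}_p)}{\sum_q\mu^{(\tau)}_q\exp(\gamma_\tau g^{(\tau)}_q)}.
\]
Neither rule ever gives mass to an unused bundle. We therefore start from a distribution with full support, as the regret bounds of~\cite{kdb} also require.

\begin{corollary}
Let all coordinates of $\mu^{(0)}$ be positive. If each population follows either the Hedge rule, or the REP rule with $\gamma_\tau\le1$, then $d(\mu^{(\tau)},\Ncal)\to0$.
\end{corollary}

\begin{proof}
We have $\sum_q\mu^{(\tau)}_qg^{(\tau)}_q=0$ and $g^{(\tau)}_p\ge\mu^{(\tau)}_p-1$. By induction, both rules keep the iterates in $\Delta$, with positive coordinates. The identity also shows that the denominator in the Hedge rule is $1+O(\gamma_\tau^2)$. So in both cases, as $\tau\to\infty$,
\[
\mu^{(\tau+1)}_p/\mu^{(\tau)}_p=1+\gamma_\tau g^{(\tau)}_p+O(\gamma_\tau^2).
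\]
This is~\eqref{eq:arep} with $U^{(\tau+1)}=O(\gamma_\tau)$. The maximum in~\eqref{eq:noise} is at most $H\sup_{\tau\ge s}\|U^{(\tau+1)}\|$, which tends to $0$. Taking logarithms in the expansion and summing, we also get
\[
\sum_{\tau=0}^T\gamma_\tau g^{(\tau)}_p=\log\frac{\mu^{(T+1)}_p}{\mu^{(0)}_p}+o(\Gamma_T)\le-\log\mu^{(0)}_p+o(\Gamma_T).
\]
The maximum of the left-hand side over $p$ is $R^k(T)/\rho$. Thus the regret is sublinear, and Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Conclusion}

The convergence theorem of Krichene, Drigh\`es and Bayen follows from convexity by a direct argument in discrete time. Sublinear regret makes the potential gap small at arbitrarily late iterations, and the AREP condition keeps it small from one window to the next. The resources played no role beyond supplying Lipschitz losses and a convex potential, so the same proof applies to any population game with these two properties.

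\end{document}
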